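# On the number of neighbors needed to estimate the second fundamental form

Claude

*Autonomous unpublished manuscript*

Convergence proofs for curvature estimates on random point clouds let the number of neighbors grow with the sample, whereas implementations usually fix it. We ask which fixed numbers give convergence at all data points simultaneously, and at what rate. On a $d$-dimensional manifold, a neighborhood must contain $d$ more points than the fitted polynomial has coefficients. Least squares then succeeds, and with fewer points every rule fails. This holds for the second fundamental form $II$ and for each of its covariant derivatives. For $II$ itself we find the optimal rate exponent for every neighborhood size. The proofs rest on the lower tail of the smallest singular value of a polynomial design matrix. We determine its exponent, up to a factor depending only on $d$, for all degrees and all numbers of points.

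**A toy example.** Sample $n$ points from a $C^3$ surface and fit a quadratic to the $k$ points closest to each of them, the center included. The fit is singular when these points project onto a conic. Five points always do, and one expects each further point to fall within relative distance $t$ of their conic with probability about $t$. The cubic remainder spoils the fit when $t\approx n^{-1/2}$. For $k=7$ this has probability about $1/n$, so it can happen somewhere in the cloud. For $k=8$ it should not. For $k>8$ the main danger is instead that all points lie near one line. Table 1 shows what the theorems below make of this heuristic.

| $k$ | 6 | 7 | 8 | 9 | 10 | 14 | 22 |
|---|---|---|---|---|---|---|---|
| Tail exponent $\alpha$ | 1 | 2 | 3 | 7/2 | 4 | 6 | 10 |
| Rate | none | none | $n^{-1/6}$ | $n^{-3/14}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-2/5}$ |

Table 1: Optimal uniform rate for $II$ on surfaces with $k$-point neighborhoods, up to $n^{o(1)}$.

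## 1 Problem statement & proof outline

Let $d,m\ge2$, and let $M\subset\mathbb R^{\tilde d}$ be a compact $d$-dimensional $C^{m+1}$ submanifold without boundary. There is an $r_0>0$ such that, within distance $r_0$ of any $x\in M$, the manifold is a graph of $C^{m+1}$-norm at most $1/r_0$ over every plane at angle at most $r_0$ from $T_xM$.

The points $X_1,\dots,X_n$ are drawn independently from a distribution $P$ on $M$. We assume that $P$ has density at most $\mu_{\max}$, and that $P(\mathcal B(x,r))\ge c_0r^d$ for $r\le r_0$ and $x$ in its support. Both follow from the strong density assumption used in [Kim et al., 2013].

Let $\mathcal P_m$ be the polynomials of degree at most $m$ on $\mathbb R^d$, with the $L^2$ norm of the unit ball $\mathcal B$. Write
$$N=\dim\mathcal P_m=\binom{m+d}{d},\qquad k=N-1+s,\qquad s\ge1.$$
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the fixed parameters.

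A *$k$-point rule* is a measurable map, possibly depending on $n$, which receives $X_i$ and its $k-1$ nearest neighbors and returns estimates of $II,\nabla II,\dots,\nabla^{m-2}II$ at $X_i$. We regard these as tensors on $\mathbb R^{\tilde d}$ by composing with the tangent projection. Let $\mathcal E_i$ be the sum of the norms of the errors. For $m=2$ only $II$ is estimated.

The *least squares rule* takes the PCA plane $\widehat T$ of the $k$ points, centered at $X_i$. It fits a polynomial $\widehat T\to\widehat T^\perp$ of degree $m$ and returns the tensors of its graph above the origin. This is the jet fitting of [Cazals and Pouget, 2005]. Unlike [Kim et al., 2013], we leave the constant and linear terms free, because $\widehat T$ is not exactly tangent.

For $u=(u_1,\dots,u_k)$, the smallest singular value of the design matrix is
$$\sigma(u)=\min_{p\in\mathcal P_m,\ \|p\|=1}\Big(\sum_jp(u_j)^2\Big)^{1/2}.$$
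It is Lipschitz on bounded sets. A bounded affine change of coordinates with bounded inverse alters it by a bounded factor. For independent uniform $u_j\in\mathcal B$, put
$$\alpha=\liminf_{t\to0}\frac{\log\mathbb P(\sigma\le t)}{\log t},\qquad \bar\alpha=\min\Big\{s,\frac{k-d}{m}\Big\}.$$

**Theorem 1.** *(a) If $\alpha>d$ and $\eta>0$, the least squares rule satisfies $\max_i\mathcal E_i\le n^{-1/d+1/\alpha+\eta}$ with probability tending to one.*

*(b) There is a family of smooth hypersurfaces with uniform distributions, satisfying the assumptions with common constants, for which the following holds. For all large $n$ and every $k$-point rule, some member has*
$$\mathbb P\Big(\max_i\mathcal E_i\ge c\min\{1,n^{-1/d+1/\bar\alpha}\}\Big)\ge c.$$

**Theorem 2.** *We have $\alpha\le\bar\alpha$ and*
$$\alpha\ge\min\Big\{s,\ d+\frac{s-d}m\Big\},\tag{1}$$
$$\alpha\ge\min\Big\{\frac s{m-1},\ \frac{k-d}m\Big\},\tag{2}$$
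$$c_d\Big(s^{1-1/d}+\frac sm\Big)\le\alpha\le C_d\Big(s^{1-1/d}+\frac sm\Big),\tag{3}$$
*where $c_d,C_d>0$ depend only on $d$.*

**Corollary.** *A $k$-point rule with $\max_i\mathcal E_i\to0$ in probability, uniformly over every class with common constants, exists if and only if*
$$k\ge\binom{m+d}d+d.$$
*Moreover, $\alpha=\bar\alpha$ if $m=2$, if $s\le d$, or if $s\ge(m-1)(N-1-d)$. In particular, for $II$ on $C^3$ manifolds and every $k$ at or above the threshold, the optimal rate is $n^{-1/d+1/\bar\alpha+o(1)}$, and least squares attains it.*

Eq. 3 shows that the heuristic of the toy example is false in high degree. For $d=2$ and $s=m$, it predicts an exponent of order $m$, whereas $\alpha$ has order $\sqrt m$. For $m\ge3$ and $d<s<(m-1)(N-1-d)$, we do not determine $\alpha$ exactly, and the rates in Theorem 1 need not meet.

**Earlier work.** The proof in [Kim et al., 2013] uses the eigenvalue bound of [Audibert and Tsybakov, 2007], which needs neighborhoods of growing size. The near-minimax estimates of [Aamari and Levrard, 2019] use on the order of $\log n$ points per neighborhood, as does the analysis of moving least squares in [Tapiro-Moshe et al., 2026].

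For fixed $k$, the closest work is [Holzmann and Meister, 2024], on mean square bounds for integral functionals. It controls the inverse design matrix when $k\ge2+\big(2d\binom{d+m}{m-1}+1\big)N$, which is $104$ for $d=m=2$. The general bounds of [Mourtada, 2022] give a tail exponent of order $k/m$ when $k$ is large compared with $mN$. The variety $\{\sigma=0\}$ is studied in [Caminata et al., 2022].

**Outline.** A neighborhood of radius $\epsilon$ has error $O(\epsilon/\sigma)$, which gives Theorem 1(a) (Sec. 2). The tail of $\sigma$ is governed by the sublevel sets of the polynomial through $N-1$ random points. Elementary estimates of these sets give Eqs. 2 and 3 (Sec. 3). Eq. 1, which fixes the threshold, is proved over $\mathbb C$ by induction on the dimension (Sec. 4). Sec. 5 proves Theorem 1(b) and $\alpha\le\bar\alpha$.

## 2 Bound on $\mathcal E_i$

**Lemma 1.** *Suppose that the $k$ points lie in $\mathcal B(X_i,\epsilon)$, with $\epsilon\le r_0$, and have tangent coordinates $\epsilon u_j$ at $X_i$. If $\sigma(u)\ge C\epsilon$ for a large enough $C$, then $\mathcal E_i\lesssim\epsilon/\sigma(u)$.*

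*Proof.* After centering and dividing by $\epsilon$, the points are within $O(\epsilon)$ of $T=T_{X_i}M$. Since PCA minimizes the sum of squared distances, they are also within $O(\epsilon)$ of $\widehat T$. For a unit vector $\nu\perp\widehat T$, the linear function $\langle\nu,\cdot\rangle$ on $T$ is therefore $O(\epsilon)$ at every $u_j$. Its norm is thus $O(\epsilon/\sigma(u))$, and the angle between the planes is small.

The rescaled PCA coordinates are $\hat u_j=Au_j+O(\epsilon)$, where $A$ is close to an isometry. Hence $\sigma(\hat u)\gtrsim\sigma(u)$. Write $M$ as the graph of $f$ over $\widehat T$, with Taylor polynomial $f_m$ and fit $\hat f$. The Taylor remainders are $O(\epsilon^{m+1})$, so
$$\|(\hat f-f_m)(\epsilon\,\cdot)\|\lesssim\epsilon^{m+1}/\sigma(u).$$
All derivatives of order at most $m$ at $0$ are then accurate to $O(\epsilon/\sigma(u))$. The tensors are smooth functions of these derivatives. □

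*Proof of Theorem 1(a).* We may take $\eta$ small. Let $\epsilon=(C\log n/n)^{1/d}$. By the binomial tail bound, with probability tending to one every $\mathcal B(X_i,\epsilon)$ contains at least $k$ data points.

For $a<\alpha$, the set of $(u_2,\dots,u_k)\in\mathcal B^{k-1}$ with $\sigma(0,u_2,\dots,u_k)\le t$ has volume $O(t^a)$. To see this, shrink these configurations by $1/2$, translate them by all vectors in $\frac12\mathcal B$, and use the definition of $\alpha$.

Consider the ordered $k$-tuples of distinct data points which lie within $\epsilon$ of their first member and have $\sigma\le t$ in its rescaled tangent coordinates. Their expected number is
$$\lesssim n^k\epsilon^{d(k-1)}t^a\lesssim n(\log n)^{k-1}t^a.$$
This tends to zero for $t=n^{-1/\alpha-\eta/2}$ and $a$ close to $\alpha$. Since $\alpha>d$, we have $t/\epsilon\to\infty$, and Lemma 1 applies. □

## 3 Bound on $\sigma$: many neighbors (2), (3)

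Let $W_p(t)$ be the fraction of $\mathcal B$ on which $|p|\le t$.

We first recall a standard sublevel estimate. Let $F$ be a homogeneous form of degree $i$ and norm one. In orthonormal coordinates $(\tau,z')$ chosen from a fixed finite list,
$$F=b\prod_{j=1}^i(\tau-\tau_j(z')),\qquad |b|\asymp1.\tag{4}$$
If $|F|\le t$, then $\tau$ is within $Ct^{1/i}$ of a root. So, in a fixed ball,
$$\operatorname{vol}\{|F|\le t\}\lesssim t^{1/i}\ \text{ over }\mathbb R,\qquad \operatorname{vol}\{|F|\le t\}\lesssim t^{2/i}\ \text{ over }\mathbb C.\tag{5}$$
Homogenizing gives $W_p(t)\lesssim t^{1/m}$ for unit $p\in\mathcal P_m$.

Let $p^*$ be the unit polynomial vanishing at $u_1,\dots,u_{N-1}$. It is almost surely unique up to sign.

**Lemma 2.** *For every $m\ge1$, we have $\mathbb P(\sigma\le t)\lesssim\mathbb E\,W_{p^*}(Ct)^s$. In particular, $\mathbb P(\sigma\le t)\lesssim t^{s/m}$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_N=\sigma$ be the singular values of the design matrix. Choose the $N-1$ rows spanning the largest volume. By Cauchy–Binet, this volume is $\gtrsim\sigma_1\cdots\sigma_{N-1}$, while every $N\times N$ minor is at most $\sigma_1\cdots\sigma_N$ in modulus.

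The unit polynomial through the chosen points takes, at any other point, a value equal up to sign to such a minor divided by that volume. It is therefore $O(\sigma)$ at the other $s$ points. Sum over the possible choices of rows and use independence. □

**Proof of Eq. 2.** Apply (4) to the homogenization $F$ of $p^*$. With the linear form $\ell=\tau-\frac1m\sum_j\tau_j(z')$, write
$$F=b\Big(\ell^m+\sum_{i=2}^ma_i(z')\ell^{m-i}\Big),\qquad\delta=\max_i\|a_i\|^{1/i}.$$
Here $a_i$ is a form of degree $i$. Every zero $u\in\mathcal B$ of $p^*$ satisfies $|\ell(1,u)|\lesssim\delta$. Lemma 2 in degree one, applied to $N-1$ points, gives
$$\mathbb P(\delta\le x)\lesssim x^{N-1-d}.\tag{6}$$

Fix an $i$ attaining the maximum. The diameter $\omega(z')$ of the set of roots is $\gtrsim|a_i(z')|^{1/i}$. Every $\tau$ is at distance at least $\omega/2$ from some root. For $0\le\kappa<1/(m-1)$, the length of $\{\tau:|F|\le t\}$ is consequently
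$$\lesssim\min\{t^{1/m},(t/\omega)^{1/(m-1)}\}\le t^{1/m}(t^{1/m}/\omega)^\kappa.$$
Since $\kappa<1$, (5) lets us integrate over $z'$, and we obtain $W_{p^*}(t)\lesssim t^{(1+\kappa)/m}\delta^{-\kappa}$. By (6), $\mathbb E\delta^{-s\kappa}<\infty$ if $s\kappa<N-1-d$. Lemma 2 then gives $\alpha\ge s(1+\kappa)/m$. Let $\kappa$ increase to $\min\{1/(m-1),(N-1-d)/s\}$. □

For Eq. 3 we show that a large sublevel set forces $p^*$ to be close to a subspace of large codimension. The next lemma says that this is unlikely unless a sublevel set at a coarser level is also large.

**Lemma 3.** *If $U\subset\mathcal P_m$ is a nonzero subspace of codimension $b\ge1$, then*
$$\mathbb P\big(\operatorname{dist}(p^*,U)\le t,\ W_{p^*}(Ct)\le w\big)\lesssim w^{b-1},$$
*with constants independent of $U$.*

*Proof.* Among the $N-1$ points, choose a set $J$ of $N-b$ whose evaluation functionals on $U$ have the largest determinant in modulus. Let $S_J$ consist of the $x\in\mathcal B$ whose evaluation functional on $U$ is a combination of these with coefficients in $[-1,1]$. This set depends only on the points in $J$. By Cramer's rule it contains the other $b-1$ points.

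On the event in question, the projection of $p^*$ onto $U$ is $O(t)$ on $J$, and hence on $S_J$. So $|p^*|\le Ct$ on $S_J$, and $S_J$ has relative volume at most $w$. Sum over $J$. □

**Proof of Eq. 3.** Let $E_j(t)$ be the event $W_{p^*}(t)\ge t^{1/j}$. It is empty for $j>m$ and small $t$, so let $j\le m$. For any $q\in\mathcal P_m$,
$$\operatorname{vol}\{x\in\mathcal B:|q|\le a,\ |\partial_iq|\ge a'\}\lesssim a/a',\tag{7}$$
because $q$ has at most $m$ intervals of monotonicity on each line.

Put $R=At^{-1/j}$. Apply (7) to every $q=\partial^\beta p^*$, with $a=tR^{|\beta|}$ and $a'=Ra$. For a large constant $A$, the exceptional sets have total relative volume less than $t^{1/j}$. On $E_j(t)$, some point of $\{|p^*|\le t\}$ avoids them all. At that point, $|\partial^\beta p^*|\le tR^{|\beta|}$ for every $\beta$, by induction on $|\beta|$.

The derivatives of order at most $j/4$ are thus $O(t^{3/4})$ there, and also at the nearest point $y$ of a fixed $t$-net with $O(t^{-d})$ elements. Hence $p^*$ is within $O(t^{3/4})$ of the subspace on which these derivatives vanish at $y$. Its codimension is
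$$b=\binom{\lfloor j/4\rfloor+d}d\ge\frac{(j/4)^d}{d!}.$$
If $E_{2j}(t^{1/2})$ fails and $t$ is small, then $W_{p^*}(Ct^{3/4})\le t^{1/(4j)}$. Lemma 3 gives
$$\mathbb P(E_j(t))\le\mathbb P(E_{2j}(t^{1/2}))+Ct^{-d+(b-1)/(4j)}.\tag{8}$$

For $j\ge j_0(d)$, the last exponent is at least $c_dj^{d-1}$. Iterate (8) until the index exceeds $m$. The $i$th step contributes the exponent $2^{-i}c_d(2^ij)^{d-1}\ge c_dj^{d-1}$, since $d\ge2$. Thus, for every $j\ge j_0$,
$$\mathbb E\,W_{p^*}(t)^s\lesssim t^{s/j}+t^{c_dj^{d-1}}.$$
Take $j=\max\{j_0,\lceil s^{1/d}\rceil\}$. Together with $\alpha\ge s/m$, this gives the lower bound.

For the upper bound, let $1\le j\le m$ and $b=\binom{j-1+d}d\le j^d$. Suppose that $s+b$ specified points lie in $\mathcal B(0,\delta)$, which has probability $\delta^{d(s+b)}$. The polynomials vanishing to order at least $j$ at $0$ form a space of dimension $N-b$. Some unit member vanishes at the remaining $N-b-1$ points, so $\sigma\lesssim\delta^j$. Hence $\alpha\le d(s+j^d)/j$. Take $j=\min\{m,\lceil s^{1/d}\rceil\}$. □

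## 4 Bound on $\sigma$: few neighbors (1)

Let $S$ be the unit sphere of $\mathbb C^{d+1}$, with its uniform probability measure. Let $\mathcal H_i$ be the forms of degree $i$, with the norm of $L^2(S)$. In this section we also allow $d=1$.

For a space $U$ of forms with orthonormal basis $\xi_1,\dots,\xi_h$ and a weight $w$, Andréief's identity reads
$$\Delta(U,w):=\det\Big[\int_S\xi_i\bar\xi_jw\Big]=\frac1{h!}\int_{S^h}|\det[\xi_i(x_j)]|^2\prod_jw(x_j).\tag{9}$$
A subscript, as in $\Delta_H$, denotes the same construction in a linear subspace $H$. Fix $0<\theta<1$. For $p\in\mathcal H_m$, put
$$w_p=|p|^{-2\theta},\qquad G(p)=\int_Sw_p,\qquad I_d(a)=\int_{1\le\|p\|\le2}G(p)^a\,\Delta(\mathcal H_m,w_p)\,dp.$$
By Fubini, $G(p)<\infty$ for almost every $p$, and we consider only such $p$. Constants may depend on $\theta$ and $a$, but not on $p$.

**Proposition 1.** *$I_d(a)<\infty$ for $0\le a<d$.*

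The proof needs three lemmas.

**Lemma 4.** *For any measurable function $f$ and weight $\omega$,*
$$\int_{u\in U,\ \|u\|\le C}\Delta(U,\omega|f+u|^{-2\theta})\,du\lesssim\Big(\int_S\omega\Big)^{\dim U}.$$

*Proof.* Insert (9) and substitute $\zeta_j=u(x_j)$. The real Jacobian is exactly $|\det[\xi_i(x_j)]|^2$. The $\zeta_j$ are bounded, and $\int_{|\zeta|\le C}|\zeta+b|^{-2\theta}d\zeta$ is bounded uniformly in $b$. □

We use the extension theorem of [Ohsawa and Takegoshi, 1987] in the following form [Demailly, 2000]. Let $\Omega$ be the unit ball, $F$ a linear subspace of codimension $r\ge1$, and $\varrho=e^{-1}\operatorname{dist}(\cdot,F)$. Let $\varphi$ be plurisubharmonic. A holomorphic $\phi$ on $\Omega\cap F$ has a holomorphic extension $\xi$ with
$$\int_\Omega\frac{|\xi|^2e^{-\varphi}}{\varrho^{2r}(\log\varrho)^2}\le C\int_{\Omega\cap F}|\phi|^2e^{-\varphi}$$
whenever the right side is finite. The constant does not depend on $\varphi$.

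**Lemma 5.** *Suppose also that $\varphi(\lambda z)=\varphi(z)+2\kappa\log|\lambda|$ for $\lambda\in\mathbb C\setminus\{0\}$, that $\kappa<i+\dim F$, and that $0\le b<r$. Then each form $\phi$ of degree $i$ on $F$ extends to some $\xi\in\mathcal H_i$ with*
$$\int_S|\xi|^2e^{-\varphi}\operatorname{dist}(\cdot,F)^{-2b}\lesssim\int_{S\cap F}|\phi|^2e^{-\varphi}.$$

*Proof.* The weights are circle invariant, so replacing the extension by its homogeneous part of degree $i$ does not increase its norm. Now use polar coordinates. The radial integral on $F$ converges because $\kappa<i+\dim F$. □

For $y\in S$, put $\rho_y=\operatorname{dist}(\cdot,\mathbb Cy)$ and
$$K_p(y)=\sup\Big\{|\xi(y)|^2:\xi\in\mathcal H_{m+1},\ \int_S|\xi|^2w_p\le1\Big\}.$$
Let $\gamma(p)$ be the smallest median of $G(p|_H)$ for a uniformly random hyperplane $H$.

**Lemma 6.** *For $a\ge0$,*
$$K_p(y)^{-a}\,\Delta(\mathcal H_m,w_p)\lesssim\gamma(p)^a\,\Delta(\mathcal H_m,\rho_y^{-2a}w_p).$$

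*Proof.* Let $\ell$ be a linear form with $\max_S|\ell|=1$, and let $H=\ker\ell$. On forms of degree $m+1$ on $H$, consider the quotient Hermitian form
$$\phi\mapsto\min\Big\{\int_S|\xi|^2w_p:\xi\in\mathcal H_{m+1},\ \xi|_H=\phi\Big\}.$$
Let $\mu_1(\ell)\le\dots\le\mu_h(\ell)$ be its eigenvalues relative to $L^2(S\cap H)$, and let $Q(\ell)$ be their product. The Schur complement formula and unitary invariance show that $\Delta(\mathcal H_m,|\ell|^2w_p)Q(\ell)$ is a fixed multiple of $\Delta(\mathcal H_{m+1},w_p)$. For any other such form $\ell'$, using $|\ell'|\le1$, we get
$$\frac{\Delta(\mathcal H_m,|\ell|^2w_p)}{\Delta(\mathcal H_m,w_p)}\le\frac{Q(\ell')}{Q(\ell)}.\tag{10}$$

Suppose that $\ell(y)=0$. Some unit $\phi$ has $|\phi(y)|\ge1$, so $\mu_h(\ell)\ge1/K_p(y)$.

Let $\xi_1,\dots,\xi_{h-1}$ be the minimal extensions of the first $h-1$ orthonormal eigenvectors. For unitary $g$, let $\Phi(g)$ be their Gram determinant in $L^2(S\cap gH)$. This is a nonnegative polynomial of bounded degree in $g,\bar g$, and $\Phi(\mathrm{id})=1$. Such polynomials lie in a finite-dimensional space of real analytic functions on a connected compact group. By compactness of the unit sphere of that space, $\Phi\ge c$ on a set of Haar measure at least $3/4$, with $c$ depending only on $d,m$.

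We can therefore choose $g$ with $\Phi(g)\ge c$ and $G(p|_{gH})\le\gamma(p)$. Take $\ker\ell'=gH$. Eigenvalue interlacing and Hadamard's inequality give
$$\Phi(g)\prod_{i<h}\mu_i(\ell')\le\prod_{i<h}\int_S|\xi_i|^2w_p=\prod_{i<h}\mu_i(\ell).$$
Lemma 5 gives $\mu_h(\ell')\lesssim G(p|_{gH})$. So the left side of (10) is at most $C\gamma(p)K_p(y)$.

Let $\mathbf E$ be expectation on $S^N$ for the probability density proportional to the integrand of (9), with $U=\mathcal H_m$ and $w=w_p$. We have shown that $\mathbf E\prod_j|\ell(x_j)|^2\le C\gamma K_p(y)$. By Jensen's inequality,
$$\mathbf E\sum_j\log|\ell(x_j)|^2\le\log(C\gamma K_p(y)).$$
Average over the normalized $\ell$ vanishing at $y$. The average of $\log|\ell(x)|^2$ is $\log\rho_y(x)^2$ minus a constant. A second use of Jensen's inequality yields $\mathbf E\prod_j\rho_y(x_j)^{-2a}\gtrsim(\gamma K_p(y))^{-a}$, which is the claim. □

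*Proof of Proposition 1.* Since $G\gtrsim1$ on the domain of integration, it suffices to prove
$$I_1(1)<\infty,\qquad I_d(1+a)\lesssim I_{d-1}(a)\quad(0\le a<d-1).\tag{11}$$
We treat both at once, taking $a=0$ when $d=1$.

*Choosing a point.* We have $\int_SK_pw_p=\dim\mathcal H_{m+1}$. Jensen's inequality for the density $w_p/G(p)$ gives $G(p)^{1+a}\lesssim\int_SK_p^{-a}w_p$. By Lemma 6 and unitary invariance, with $\rho=\rho_{e_0}$,
$$I_d(1+a)\lesssim\int_{1\le\|p\|\le2}\gamma(p)^a|p(e_0)|^{-2\theta}\Delta(\mathcal H_m,\rho^{-2a}w_p)\,dp.$$

*Choosing a hyperplane and a line.* Take a random hyperplane $H$ and a uniform $v\in S\cap H$. For small $c$ and each $p$, the conditions
$$G(p|_H)\ge\gamma(p),\qquad\operatorname{dist}(e_0,H)\ge c,\qquad|p(v)|\ge c$$
hold together with probability at least $1/4$, by (5). By Fubini we may therefore fix $(H,v)$ with $\operatorname{dist}(e_0,H)\ge c$, replace $\gamma(p)$ by $G(p|_H)$, and restrict to $|p(v)|\ge c$.

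A bounded linear map with bounded inverse fixes $e_0$ and takes $(H,v)$ to $(\{z_0=0\},e_1)$. By homogeneity, it changes all the quantities involved by bounded factors. It remains to bound
$$\int_{\|p\|\le C,\ |p(e_1)|\ge c}G(p|_H)^a|p(e_0)|^{-2\theta}\Delta(\mathcal H_m,\rho^{-2a}w_p)\,dp,\qquad H=\{z_0=0\}.\tag{12}$$

*Splitting the determinant.* Let $L=\operatorname{span}(e_0,e_1)$, and let $U\subset\mathcal H_m$ consist of the forms vanishing on $H\cup L$. We claim that
$$\Delta(\mathcal H_m,\rho^{-2a}w_p)\lesssim\Delta(U,\rho^{-2a}w_p)\;\Delta_L(\mathcal H_{m-1},w_p)\;\Delta_H(\mathcal H_m,w_p).\tag{13}$$
Choose orthonormal bases diagonalizing the last two Gram matrices, and extend their members by Lemma 5:

- From $H$, use $e^{-\varphi}=\rho^{-2a}w_p$ and $b=0$. Here $\rho=1$ on $S\cap H$, and $\kappa=\theta m+a<m+d$.
- From $L$, use $e^{-\varphi}=w_p$ and $b=a$, then multiply by $z_0$. Here $\rho\ge\operatorname{dist}(\cdot,L)$, and $\kappa=\theta m<m+1$. No extension is needed when $d=1$.

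Adjoin an orthonormal basis of $U$. The resulting basis is block triangular for $U\subset z_0\mathcal H_{m-1}\subset\mathcal H_m$, so its determinant has constant modulus. The Hadamard–Fischer inequality gives (13).

*Integrating.* Write $p=p_H+z_0q+u$, where $p_H=p(0,z_1,\dots,z_d)$, $q$ is a form of degree $m-1$ in $z_0,z_1$, and $u\in U$. After (13) is inserted into (12), only the factor $\Delta(U,\rho^{-2a}w_p)$ involves $u$. Its integral is bounded by Lemma 4, since $\rho^{-2a}$ is integrable for $a<d$.

Next we integrate over $q$. The relevant factor is
$$\Psi(f)=|f(e_0)|^{-2\theta}\Delta_L(\mathcal H_{m-1},|f|^{-2\theta}),\qquad f=p|_L=p(e_1)z_1^m+z_0q.$$
It is homogeneous in $f$, and $|p(e_1)|\asymp1$. Averaging over rescalings $f\mapsto\lambda f$ with $1\le|\lambda|\le2$ bounds its $q$-integral by $C\int\Psi(f)\,df$, taken over a bounded set of binary forms of degree $m$.

Now write $f=\beta z_0^m+z_1q'$, so that $f(e_0)=\beta$ and
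$$|f|^{-2\theta}=|z_1|^{-2\theta}\,|\beta z_0^m/z_1+q'|^{-2\theta}.$$
Lemma 4 with $\omega=|z_1|^{-2\theta}$ bounds the integral over $q'$, and $|\beta|^{-2\theta}$ is locally integrable.

What remains is the integral of $G(p_H)^a\Delta_H(\mathcal H_m,w_{p_H})$ over $c\le\|p_H\|\le C$. It is finite when $d=1$, and otherwise it is $\lesssim I_{d-1}(a)$ by homogeneity. This proves (11). □

**Proof of Eq. 1.** Let $x_1,x_2,\dots$ be independent and uniform on $S$. Let $p^*\in\mathcal H_m$ be a unit form vanishing at the first $N-1$, and let $W(t)$ be the measure of $\{|p^*|\le t\}\subset S$. We claim that
$$\mathbb E\,W(t)^a\lesssim t^{2a-\eta}\qquad(0<a<d,\ \eta>0).\tag{14}$$

Let $V:(p^*)^\perp\to\mathbb C^{N-1}$ be evaluation at these points, and let $\sigma'$ be its smallest singular value. Up to a constant, $\sigma'$ dominates the modulus of a fixed $(N-1)$-minor of their design matrix. This minor is a nonzero multihomogeneous polynomial in the points. By (5), we can fix $B$, independently of $\theta$, with $\mathbb P(\sigma'<t^B)\lesssim t^{2d}$.

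Insert (9) into $I_d(a)$, and write $p=\lambda p^*+\xi$ with $\xi\perp p^*$. The squared determinant equals $|p^*(x_N)|^2|\det V|^2$. Keep only the region
$$\sigma'\ge t^B,\qquad1\le|\lambda|\le\tfrac32,\qquad|\xi(x_j)|\le t^{B+1}/\sqrt N\quad(j<N).$$
There $\|\xi\|\le t$, so $G(p)\gtrsim t^{-2\theta}W(t)$. Also $w_p(x_N)\gtrsim1$, and the mean of $|p^*(x_N)|^2$ over $x_N$ is one. Substituting $\zeta_j=\xi(x_j)$ gives
$$I_d(a)\gtrsim t^{-2\theta a}\,t^{2(1-\theta)(B+1)(N-1)}\;\mathbb E\big[W(t)^a;\ \sigma'\ge t^B\big].$$
Proposition 1, with $\theta$ close to one, proves (14).

The proof of Lemma 2 applies over $\mathbb C$, and $W(t)\lesssim t^{2/m}$ by (5). Use $W^s\lesssim t^{2(s-a)/m}W^a$ and let $a$ increase to $\min\{s,d\}$. We obtain $\mathbb P(\sigma\le t)\le t^{2\alpha_0-o(1)}$ for complex points, where $\alpha_0$ is the right side of (1). In the affine chart, $\sigma^{-2a}$ is therefore locally integrable on $\mathbb C^{dk}$ for every $0<a<\alpha_0$.

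Finally we return to real points. Let $D_i$ be the vector of $i\times i$ minors of the design matrix. Its entries are real polynomials, and $\sigma\asymp|D_N|/|D_{N-1}|$. By [Hironaka, 1964], there is a proper birational map from a smooth variety to affine $dk$-space, defined over $\mathbb R$, under which both ideals of minors and the Jacobian become locally monomial in common coordinates.

Near a real point of that variety, $\sigma\asymp\prod|y_i|^{n_i}$, and the Jacobian has modulus $\asymp\prod|y_i|^{b_i}$. The integers $n_i,b_i$ are the same for the real and the complexified coordinates. Complex integrability of $\sigma^{-2a}$ forces $b_i-an_i>-1$ for all $i$, which is exactly the condition for real integrability of $\sigma^{-a}$. By properness, $\sigma^{-a}$ is integrable on $\mathcal B^k$. Markov's inequality gives $\alpha\ge\alpha_0$. □

## 5 Bounding the error of an arbitrary rule

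**Lemma 7.** *For small $t$ there is a permutation-invariant set $\mathcal U_t\subset\mathcal B^k$ of volume $\gtrsim t^{\bar\alpha}$ with the following property. The points of each $u\in\mathcal U_t$ are at mutual distances at least $c$, and some $q\in\mathcal P_m$ satisfies*
$$\|q\|\le C,\qquad\partial_1^mq=m!,\qquad|q(u_j)|\le t\ \text{ for all }j.$$
*In particular, $\alpha\le\bar\alpha$.*

*Proof.* Write $x^1,\dots,x^d$ for the coordinates. The only members of $\mathcal P_m$ vanishing on $\{x^2=(x^1)^m\}\cap\mathcal B$ are multiples of its equation. Choose $k$ distinct interior points on this hypersurface, the first $N-1$ imposing independent conditions. Let those $N-1$ vary in small balls. They determine a nearby polynomial $q$ with $\partial_1^mq=m!$. Near each of the other $s$ points, $\{|q|\le t\}$ has volume $\gtrsim t$. This gives volume $\gtrsim t^s$.

Alternatively, choose $k$ distinct interior points on $\{x^1=0\}$, the first $d$ affinely independent. This is possible since $d\ge2$. Let those $d$ vary in small balls. They determine a hyperplane $x^1=\ell(x^2,\dots,x^d)$, and we take $q=(x^1-\ell)^m$. Each remaining point contributes volume $\gtrsim t^{1/m}$, for a total of $\gtrsim t^{(k-d)/m}$.

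Take the larger of the two sets and symmetrize it. □

*Proof of Theorem 1(b).* Put $r=n^{-1/d}$ and $t=\max\{r,n^{-1/\bar\alpha}\}$, and let $v$ be the volume of $\mathcal U_t$. Then $nv\gtrsim1$, and the claimed error is of order $r/t$.

Fix a smooth closed hypersurface in $\mathbb R^{d+1}$ which meets the ball of radius $4$ in a flat equatorial disc. Replace the disc by the graph of
$$f(x)=\chi(x)\pi(x)+r^{m+1}\sum_y(\chi\pi_y)\Big(\frac{x-y}r\Big).$$
Here $\chi$ is a smooth cutoff, equal to one on $\mathcal B$ and supported in $2\mathcal B$. The $\asymp n$ centers $y$ form a grid of spacing $30r$ in $\frac12\mathcal B$. The polynomials $\pi\in\mathcal P_m$ and $\pi_y\in\mathcal P_k$ are independent and uniform in balls of a small fixed radius. All these $f$ have uniformly small $C^{m+1}$-norm, so the assumptions hold with common constants.

Let $A_y$ be the event that the graph over $\mathcal B(y,10r)$ contains exactly $k$ data points, lying above $y+ru_j$ for some $u\in\mathcal U_t$. These points then form the neighborhood of each of their members. Since $nr^d=1$,
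$$\mathbb P(A_y)\lesssim v,\qquad\mathbb P(A_y\cap A_{y'})\lesssim v^2\quad(y\ne y').\tag{15}$$
Say that the rule *errs* at a point if its error there is at least $c_1r/t$. Let $A_y'\subset A_y$ be the event that it errs at one of the $k$ points. Since $\binom nkr^{dk}(1-Cr^d)^{n-k}\gtrsim1$,
$$\mathbb P(A'_y\mid f)\gtrsim\int_{\mathcal U_t}\mathbb 1[\text{the rule errs above }y+ru_1]\,du.\tag{16}$$

Fix $u\in\mathcal U_t$ and its polynomial $q$. By separation, there is a bounded $q'\in\mathcal P_k$ with $q'(u_j)=q(u_j)/t$. For a small constant $\kappa$, shift the parameters by
$$\pi\mapsto\pi+\kappa\frac{r^{m+1}}t\,q\Big(\frac{\cdot-y}r\Big),\qquad\pi_y\mapsto\pi_y-\kappa q'.$$
Both shifts have norm $O(\kappa)$, because $r\le t$. On $\mathcal B(y,r)$ they change $f$ by
$$g=\kappa r^{m+1}(q/t-q')\Big(\frac{\cdot-y}r\Big),$$
which vanishes at all $k$ points. The input of the rule is therefore unchanged.

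On the other hand, $\partial_1^mg=\kappa(r/t)(m!+O(t))$, while the derivatives of lower order are $O(r^2/t)$. For a graph, $\nabla^{m-2}II(\partial_1,\dots,\partial_1)$ is the normal component of $(0,\partial_1^mf)$ plus a smooth function of lower derivatives. So the true tensors differ by at least $2c_1r/t$, for a suitable $c_1$ and all large $n$. The rule errs for at least one of the two parameter values.

If $(\pi,\pi_y)$ lies in the product of the balls of half the radius, both values are admissible. Translation preserves Lebesgue measure, so the rule errs on a set of parameters of probability at least $c$. Averaging (16) over $f$ gives $\mathbb P(A'_y)\gtrsim v$. By (15) and Cauchy–Schwarz,
$$\mathbb P\Big(\bigcup_yA'_y\Big)\gtrsim\frac{(nv)^2}{nv+(nv)^2}\gtrsim1.$$
The same bound then holds for at least one $f$. □

## Acknowledgement

Several devices above are borrowed. Selecting rows of maximal volume is classical in interpolation theory, (5) is an estimate of Remez type, and Sec. 5 adapts Le Cam's two-point method. Using $L^2$ extension to pass integrability from a hyperplane to the whole space follows [Demailly and Kollár, 2001]. The comparison of real and complex exponents through a resolution is the standard one for log canonical thresholds; see [Saito, 2007].
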